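# Exact Compensation for Independent Assessment Errors in Randomly Observed Bayesian Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Small errors in the probabilities of a large belief network can add up to a large error in its output. We show that a small fraction of extra observations can make up for all of them. We consider networks with a known digraph and known zeros, in which each node occurs in a bounded number of table entries. Nodes are observed independently at random, at known rates bounded away from zero. The entries are assessed independently with a known relative error $\sigma$, either log-normally or by inverse sampling.

We give a randomised procedure that returns exactly calibrated probabilities. In every decision problem, its expected loss is at most that of the *true* network with a fraction $O(\sigma)$ fewer observations. Both guarantees average over the assessment errors, and neither depends on the size of the network. For a single node of interest under logarithmic loss, we prove that a rule exists for which the fraction is $O(\sigma^2)$. This also holds with a fixed number of trials per entry, independent of the network's size, if the non-zero entries are bounded away from zero. Both fractions are of optimal order. Inserting relative frequencies into the network gives no such guarantee.

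## 1 Introduction

A Bayesian belief network combines a digraph with a table of conditional probabilities for every node. The probabilities come from experts or from limited data, and in practice each of them is somewhat wrong. A user of the network needs to know how much these errors cost.

Coupé and Van der Gaag (2002) studied this question one probability at a time. They showed that observations shield the output from all tables outside a *sensitivity set*, and that the output is a quotient of two linear functions of any remaining probability. In experiments with randomly selected observed nodes, they traced how the sensitivity set changes with the number of observations. They also questioned the suggestion of Henrion *et al.* (1996) that diagnosis is insensitive to simultaneous errors in all probabilities. They left the reliability of a network's output in general for further study.

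The main difficulty is that errors accumulate. If each probability in a network of $n$ nodes has relative error $\sigma$, then in general the joint distribution is accurate only when $\sigma^2$ is of order $1/n$ or less. Shielding does not remove the difficulty, since a sensitivity set can contain a constant fraction of the nodes. It would seem that every probability must be assessed more accurately as the network grows.

In this paper, we show that this is unnecessary when the errors are independent and of a known kind, the nodes are observed at random, and each node occurs in a bounded number of table entries. The idea is to spend a small fraction of the observations on adjusting the assessments to the case at hand. After the adjustment, the unknown true probabilities cancel from Bayes' rule. The adjusted model is then exactly calibrated, and its decisions are on average at least as good as those of the true network with the remaining observations. The fraction spent is of order $\sigma$, whatever the size or treewidth of the network.

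For a single node of interest, a non-constructive argument lowers the fraction to order $\sigma^2$. It follows that, for entries bounded away from zero, a *constant* number of trials per entry suffices to approximate any given posterior, on average over cases and observation rates.

Section 2 describes our assumptions. Section 3 presents the procedure, and Section 4 treats a single node of interest. Section 5 shows that both fractions are optimal and that the usual estimates fail. Section 6 discusses earlier work, and Section 7 concludes. Every proof that is only sketched in the text is given in full in the appendix.

## 2 The framework

We consider a belief network with an acyclic digraph $G$ on $n$ finite-valued nodes, conditional probabilities $p(V_i\mid\pi(V_i))$, and joint distribution $\Pr$. We call it the *true network*, since it generates the cases. The digraph is known and the probabilities are not.

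We fix a set $A$ containing all nodes that may be observed or that matter to the user. The other nodes are summed out. On a first reading, one may take $A$ to be the set of all nodes.

**Definition 2.1** *Delete from $G$ all arcs that leave a node of $A$. The resulting connected components are the* blocks. *The* scope *of a block $S$ consists of the nodes of $A$ that belong to $S$ or are immediate predecessors of a node of $S$. An* entry *is a pair $c=(S,z)$, where $S$ has a non-empty scope and $z$ is a combination of values for that scope. The value of the entry is*

$$\theta_c=\sum_{S\setminus A}\ \prod_{V_i\in S}p(V_i\mid\pi(V_i))\,\Big|_{z},$$

*where the sum ranges over the values of $S\setminus A$. For a combination of values $x$ for $A$, we put $a_c(x)=1$ if $x$ agrees with $z$, and $a_c(x)=0$ otherwise.*

A node outside $A$ shares its block with all its immediate successors. Summation therefore gives the factorisation of Tian and Pearl (2002):

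$$\Pr(x)=\prod_c\theta_c^{\,a_c(x)}.\tag{1}$$

If $A$ contains all nodes, the entries are simply the network's conditional probabilities. If every node outside $A$ has a descendant in $A$, the block of such a node is its sensitivity set given $A$.

We assume that it is known which entries are zero. We discard these entries and all $x$ that use them. We write $k$ for the largest size of a scope, and $\Delta$ for the largest number of entries whose scopes contain a given node.

**Example 2.2** Suppose that $A$ contains all nodes, and that each node is binary with at most $d$ predecessors and $d$ successors. Then $k\le d+1$ and $\Delta\le(d+1)2^{d+1}$, regardless of $n$. □

**Definition 2.3** *A* case *$X$ is drawn from (1). The set $O$ of* observed nodes *contains each $v\in A$ independently with a known probability $q_v$, and is independent of $X$. An entry is* blind *if its scope contains a node with $q_v=0$.*

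We write $\ell$ for the number of blind entries. For example, if the node of interest is the only node of $A$ that is never observed, then $\ell\le\Delta$. We let $\beta\in(0,1]$ be a lower bound on the probability that the scope of a non-blind entry is fully observed. For $0<\delta<1$, we put

$$b(\delta)=\frac{\delta(1-\delta)^k\beta}{\Delta}.$$

A *trial* for an entry $c$ is an experiment that succeeds with probability $\theta_c$. For an entry $p(v\mid\pi)$, one takes a fresh record with predecessor values $\pi$ and checks whether $v$ occurs. For a general entry $(S,z)$, one draws the nodes of $S$ in topological order from their true tables, reading predecessors in $A$ from $z$. The trial succeeds if the nodes of $S\cap A$ come out as in $z$.

**Definition 2.4** *The* assessments *$D_c$ are mutually independent and independent of $(X,O)$. They follow one of three models, each with a known* error level *$0<\sigma\le1$.*

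- **(L)** Log-normal errors. *$\ln D_c$ is normal with mean $\ln\theta_c$ and variance $\sigma^2$.*
- **(I)** Inverse sampling. *$D_c$ is the number of trials needed for $m$ successes. We put $\sigma^2=2/m$.*
- **(F)** Fixed sample size. *$D_c$ lists the outcomes of $s$ trials, and all $\theta_c$ are at least a known $\gamma>0$. We put $\sigma^2=2^{10}/(\gamma^2s)$.*

In model (L), every entry is assessed separately, so the assessments for one distribution need not sum to one. Throughout, $\mathrm P$ and $\mathrm E$ refer to the case, the observed set, the assessments and any auxiliary randomness together.

## 3 Exact compensation in a decision problem

Our procedure replaces every entry by a random weight $W_c$ and computes with the distribution

$$\Pr\nolimits_W(x)\ \propto\ \prod_c W_c^{\,a_c(x)}.$$

Its factors have the same scopes as those of (1), so a single junction-tree propagation suffices. We begin by identifying the property that the weights should have.

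**Definition 3.1** *Distributions $\Lambda^0,\Lambda^1$ on $[0,\infty)$ form a* size-biased pair *for $\theta>0$ if $\Lambda^1(dw)=(w/\theta)\,\Lambda^0(dw)$. The weights are* matched *to the case if there are size-biased pairs $\Lambda_c^0,\Lambda_c^1$ for the $\theta_c$ such that, given $X=x$, the $W_c$ are independent with distributions $\Lambda_c^{a_c(x)}$.*

**Lemma 3.2** *If the weights are matched to the case, then $\mathrm P(X=x\mid W)=\Pr_W(x)$ for all $x$, almost surely.*

**Proof.** By (1),

$$\mathrm P(X=x,\,W\in dw)=\prod_c\theta_c^{\,a_c(x)}\Big(\frac{w_c}{\theta_c}\Big)^{a_c(x)}\Lambda_c^0(dw_c)=\prod_c w_c^{\,a_c(x)}\cdot\prod_c\Lambda^0_c(dw_c).$$

The last product does not depend on $x$. □

Matched weights can be generated from the assessments without knowledge of the true values. Moreover, the recipes for $a_c=0$ and $a_c=1$ are almost the same.

**Lemma 3.3** *In models (L) and (I), there are known densities $f_0,f_1$ with*

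$$\int\big(\sqrt{f_0}-\sqrt{f_1}\big)^2\le\sigma^2,$$

*and a known randomised map from $(D_c,Z)$ to a positive weight, with the following property. If $Z$ is drawn from $f_a$ independently of $D_c$, then the weight's distributions for $a=0$ and $a=1$ form a size-biased pair for $\theta_c$.*

**Proof.** In model (L), let $f_a$ be normal with mean $(2a-1)\sigma^2$ and variance $\sigma^2$, and put $W=D_ce^Z$. Then $y=\ln(W/\theta_c)$ is normal with mean $(2a-1)\sigma^2$ and variance $2\sigma^2$. The ratio of its densities for $a=1$ and $a=0$ is $e^y=W/\theta_c$. The integral in the lemma equals $2(1-e^{-\sigma^2/2})\le\sigma^2$.

In model (I), let $Y$ be the sum of $D_c$ independent standard exponential variables. This is the $m$-th arrival time of a Poisson process of rate $\theta_c$, so $Y$ has a gamma distribution with shape $m$ and rate $\theta_c$. Put $t=(m-1)/2$. Let $f_0$ and $f_1$ be the $\mathrm{Beta}(t+1,t)$ and $\mathrm{Beta}(t,t+1)$ densities, and put $W=t/(YZ)$.

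By the beta–gamma identity, $YZ$ is gamma distributed with shape $t+1-a$ and rate $\theta_c$. The ratio of its densities for $a=1$ and $a=0$ is $t/(\theta_cYZ)=W/\theta_c$. Finally, let $\nu$ be the $\mathrm{Beta}(t,t)$ density. Then $f_0=2z\nu$ and $f_1=2(1-z)\nu$, so the integral is at most

$$\int\frac{(f_0-f_1)^2}{f_0+f_1}=2\int(2z-1)^2\nu=\frac{2}{2t+1}=\sigma^2.\qquad\square$$

**Example 3.4** Consider model (L) for a single binary node with unknown log-odds $u$. The log-ratio $y$ of its two matched weights is normal with variance $4\sigma^2$. Its mean is $u+2\sigma^2$ if the node is true, and $u-2\sigma^2$ otherwise. The log-likelihood ratio of $y$ is therefore $y-u$, and the posterior log-odds are $u+(y-u)=y$. The unknown $u$ has cancelled. □

Matching appears to require the whole case. However, $f_0$ and $f_1$ overlap so much that $a_c(X)$ needs to be consulted only with probability $\sigma$. The next lemma extracts these occasional inspections from the available observations. It is essential that the inspections are independent of the observations that we keep as evidence.

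**Lemma 3.5** *Let $0<\rho\le b(\delta)$. From $O$ and auxiliary randomness, one can generate a set $O'\subseteq O$ and a* flag *$J_c\in\{0,1\}$ for every non-blind entry, such that*

- *the flags are independent, with $\mathrm P(J_c=1)=\rho$;*
- *if $J_c=1$, then the scope of $c$ is contained in $O$;*
- *$O'$ is independent of the flags, and contains each $v$ independently with probability $(1-\delta)q_v$.*

**Proof (Sketch).** We treat the entries in turn. A flag is raised, with a suitable probability, only when the whole scope is present. Learning that the flag was not raised makes each node of the scope slightly less likely to be present. Deleting a fraction $\delta/\Delta$ of these nodes is enough to remove this dependence. □

A *decision problem* consists of a set of actions and a loss in $[0,1]$ that depends on the action and on $X$. The set of actions is finite, or is a compact interval on which the loss is continuous. We write $R(q)$ for the smallest expected loss attainable with the true network at observation rates $q=(q_v)$. We can now state the main result.

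**Theorem 3.6** *Assume model (L) or (I), observations as in Definition 2.3, and $\sigma\le b(\delta)$. There is a randomised procedure that computes weights $W$ and a set $O'\subseteq O$ from the assessments and the observed values, with the following properties for every true network.*

1. *If $\ell=0$, its output is exactly calibrated:*
$$\mathrm P(X=x\mid W,O',X_{O'})=\Pr\nolimits_W(x\mid X_{O'}).$$
2. *In every decision problem, acting optimally under $\Pr_W(\cdot\mid X_{O'})$ has expected loss at most*
$$R\big((1-\delta)q\big)+\ell\sigma.$$

**Proof.** Let $\tau$ be the total variation distance between $f_0$ and $f_1$. Lemma 3.3 and the Cauchy–Schwarz inequality give $\tau\le\sigma<1$. Hence

$$f_*=\frac{\min(f_0,f_1)}{1-\tau}\qquad\text{and}\qquad f_a^+=\frac{f_a-(1-\sigma)f_*}{\sigma}$$

are probability densities. The procedure has three steps.

- Apply Lemma 3.5 with $\rho=\sigma$, leaving blind entries unflagged.
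- For an unflagged entry, draw $Z_c$ from $f_*$. For a flagged entry, read $a=a_c(X)$ from the observations and draw $Z_c$ from $f_a^+$.
- Turn $(D_c,Z_c)$ into $W_c$ as in Lemma 3.3.

Suppose that $\ell=0$. The flags are independent of $X$, $O'$ and the assessments jointly. Given these, the $Z_c$ are therefore independent with densities $(1-\sigma)f_*+\sigma f_a^+=f_a$, where $a=a_c(X)$. So the weights are matched to the case, and $(X,W)$ is independent of $O'$. Lemma 3.2 now gives the first property.

By that property, our action is optimal among all actions based on $(W,O',X_{O'})$. One such action ignores $W$ and applies the true network to $X_{O'}$. Its expected loss is $R((1-\delta)q)$, which gives the second property.

If $\ell>0$, consider an ideal run in which the blind entries also receive independent flags, and are told $a_c(X)$ when flagged. The preceding argument applies to this run. It coincides with the actual run except with probability at most $\ell\sigma$. □

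For $\sigma\le b(1/2)$, the theorem applies with $\delta=2^k\Delta\sigma/\beta$. This fraction depends neither on $n$ nor on the values of the probabilities. The same weights serve all decision problems.

Losing a small fraction of the observations can be expensive at a particular rate. It cannot be expensive at most rates, because $R$ is monotone and bounded. We call the expected loss minus $R(q)$ the *regret*. It compares us with a true network that receives *all* our observations.

**Corollary 3.7** *Assume model (L) or (I). Let all nodes of $A$ have a common rate $q$, apart from a fixed set of nodes that are never observed. For every true network and decision problem, the regret is bounded by a function of $q$ whose integral over $[0,1]$ is at most*

$$3(2\Delta\sigma)^{1/k}+\ell\sigma.$$

*Here we use the procedure of Theorem 3.6 for $q\ge2(2\Delta\sigma)^{1/k}$, and an arbitrary action otherwise.*

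**Proof.** Put $t=(2\Delta\sigma)^{1/k}$; we may assume $2t\le1$. For $q\ge2t$, take $\delta=t/q$ and $\beta=q^k$. Then

$$b(\delta)=\frac{t(q-t)^k}{q\Delta}\ge\frac{t^k}{2\Delta}=\sigma.$$

The regret is thus at most $R(q-t)-R(q)+\ell\sigma$. The integral of $R(q-t)-R(q)$ over $[2t,1]$ telescopes to at most $t$. The rates below $2t$ contribute at most $2t$. □

When the action is a probability for a value $v_r$ and the loss is quadratic, the regret equals the mean squared difference between the reported probability and the true $\Pr(v_r\mid X_O)$. The corollary therefore bounds the variation of the output, which is the quantity that Coupé and Van der Gaag argued should be examined.

## 4 Compensation for a single node of interest

We now fix a node of interest $V_r\in A$ with $h$ values. A *rule* maps the assessments and observations to a distribution $\hat p$ for $V_r$, and incurs the loss $-\ln\hat p(V_r)$. The expected loss of the true network is the conditional entropy

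$$L(q)=H(V_r\mid O,X_O).$$

For this loss we need not generate matched weights. It suffices to have at least as much information as they would provide. This lowers the cost and also allows us to treat model (F).

In model (F), we define the weight as follows. Put $\lambda=\gamma/64$, and keep each successful trial independently with probability $\lambda$. If $a=0$, let $N$ count the kept successes among all $s$ trials. If $a=1$, let $N$ be one plus the number of kept successes among the first $s-1$ trials. The two distributions of $N$ are $\mathrm{Bin}(s,\lambda\theta)$ and $1+\mathrm{Bin}(s-1,\lambda\theta)$. Thus $W=N/(\lambda s)$ yields a size-biased pair.

**Lemma 4.1** *Assume any of the three models. Let $(U,\theta,a)$ have any finitely supported distribution, where $\theta$ is an admissible value for an entry and $a\in\{0,1\}$. Generate an assessment $D$ from $\theta$, and a weight $W$ from $(D,a)$. Let $J$ be an independent flag with $\mathrm P(J=1)=\sigma^2$. Then the mutual informations satisfy*

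$$I(U;W)\le I(U;\,D,J,Ja).$$

**Proof (Sketch).** For any bounded function of $W$, we construct a function of $(D,J,Ja)$ that has the same mean given $(\theta,a)$ and no larger variance. This compares Fisher informations, and the lemma follows by concavity. In model (F), an assessment with few successes makes $W$ depend strongly on $a$. We show that the variance saved on the other assessments pays for these rare ones. □

**Theorem 4.2** *Assume model (L), (I) or (F), observations as in Definition 2.3, and $\sigma^2\le b(\delta)$. For each node of interest, there exists a rule such that, for every true network allowed by the model,*

$$\mathrm E\big[-\ln\hat p(V_r)\big]\le L\big((1-\delta)q\big)+\ell\sigma^2\ln h.$$

**Proof (Sketch).** Put an arbitrary prior on the true network. By Lemma 3.2, matched weights are at least as useful for predicting $V_r$ as the true probabilities are. By Lemma 4.1, applied to one entry at a time, the assessments and flagged inspections are at least as useful as the weights. The Bayes rule thus meets the bound on average under every prior. The minimax theorem gives one rule that meets it for every network. □

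The excess of a rule's expected loss over $L(q)$ is its expected Kullback–Leibler divergence from the true posterior. We repeat the proof of Corollary 3.7 with $\sigma^2$ in place of $\sigma$, reporting the uniform distribution at low rates. This gives the following.

**Corollary 4.3** *Assume any of the three models, with rates as in Corollary 3.7. There are rules, one for each $q$, such that for every admissible true network, $\mathrm E\,\mathrm{KL}\big(\Pr(V_r\mid X_O)\,\|\,\hat p\big)$ is bounded by a function of $q$ whose integral over $[0,1]$ is at most*

$$\big(3(2\Delta\sigma^2)^{1/k}+\ell\sigma^2\big)\ln h.$$

For fixed $k,\Delta,\ell,h$ and $\gamma$, an average divergence $\varepsilon$ is therefore attained with $O(\varepsilon^{-k})$ trials per entry. This number does not grow with $n$, not even logarithmically. In a large enough network, some non-zero entries will typically have no successes at all, and the bound still holds.

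## 5 Limits of compensation

We first show that the fractions $O(\sigma)$ and $O(\sigma^2)$ cannot be improved, and that some structural restriction is needed.

**Proposition 5.1** *There is an absolute constant $c>0$ such that the following hold in each of the three models, with $\gamma=1/4$ in model (F).*

1. *There are a family of networks of $n$ isolated binary nodes, observed at rate $1/2$, and a decision problem such that $R((1-\delta)q)\le e^{-c\sigma^2n}$ for all $\delta\le c\sigma$. Yet every procedure has expected loss at least $1-e^{-c\sigma^2n}$ on some member of the family.*
2. *For one binary node observed at rate $1/2$, no rule satisfies the conclusion of Theorem 4.2 with $\delta\le c\sigma^2$.*
3. *For fixed $\sigma$ and $n\to\infty$, there are families of networks consisting of a never-observed binary root and its successors, in which the true network identifies the root with probability $1-o(1)$ at any fixed positive rate. Yet every procedure succeeds with probability at most $1/2+o(1)$ on some member, even if all successors are observed.*

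**Proof (Sketch).** We use entries $(1\pm\varepsilon)/2$, with $\varepsilon$ too small for the assessments to reveal the signs reliably. For an isolated node, knowing the sign is worth order $\varepsilon$ in accuracy and order $\varepsilon^2$ in logarithmic loss. The lost observations are worth only order $\delta$. In the third family, the signs determine how the successors should be interpreted. □

Next, we consider the usual practice. Each binary distribution is estimated from $s$ independent draws as $(\text{count}+\alpha)/(s+2\alpha)$, and the evidence is propagated through the resulting network. The value $\alpha=1$ gives Laplace's rule. The value $\alpha=0$ gives maximum likelihood, where undefined posteriors are interpreted as limits for $\alpha\downarrow0$.

**Proposition 5.2** *For every sufficiently large $s$, there is a binary polytree with $O(s^{12})$ nodes, with $k=4$, $\Delta\le32$ and all probabilities at least $1/20$, that has the following property. Let all nodes except $V_r$ be observed at a rate $q\in[1/20,1/10]$, and let $0\le\alpha\le1$. Then the usual estimate of $\Pr(V_r=1\mid X_O)$ has mean squared error at least $1/16$.*

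**Proof (Sketch).** A posterior is a non-linear function of the probabilities of a node with an observed descendant. Even unbiased estimates therefore produce a bias of order $1/s$. A tree of noisy majority nodes amplifies this bias to a constant. □

On these networks, the usual estimate has a mean squared error of at least $1/320$ when averaged over $q$, however large $s$ is. By Pinsker's inequality, the rules of Corollary 4.3 achieve $O(s^{-1/4})$ from the same amount of data.

## 6 Previous work

The one-way analysis of Coupé and Van der Gaag (2002) has been extended to simultaneous errors in several ways. Chan and Darwiche (2005) bound the change in any posterior by a distance that can grow with the number of altered tables. Bolt and Renooij (2014) study the local effect of simultaneous shifts. Van Allen *et al.* (2008) derive asymptotic error bars, and Ballester-Ripoll and Leonelli (2024) compute variance-based indices. These methods, like the experiments of Henrion *et al.* (1996), measure the effect of errors on ordinary inference. We change the inference so that the effect is compensated.

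In learning theory, accuracy of the joint distribution is guaranteed by sample sizes that grow at least linearly with $n$ [Dasgupta, 1997; Bhattacharyya *et al.*, 2020]. Abbeel *et al.* (2006) need far fewer samples to bound the divergence per variable. Such a bound controls a randomly chosen node of interest, but not a specified one. Logarithmic sample sizes are known for naive Bayes under a margin condition [Ng & Jordan, 2001], and for tree-structured Ising models with few observed nodes [Bresler & Karzand, 2020]. We know of no earlier result in which an estimated network, with a size-independent fraction of extra observations, dominates the true network in the sense of Blackwell (1953).

Several of our tools are borrowed.

- The identity of Lemma 3.2 also underlies pseudo-marginal sampling [Andrieu & Roberts, 2009]. Venn predictors obtain calibration in a related way, by counting the new case among the data [Vovk *et al.*, 2005].
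- The gamma smoothing in model (I) is due to Huber (2017). Sample amplification likewise exploits the similarity of statistics based on nearly equal sample sizes [Axelrod *et al.*, 2022].
- Lemma 3.5 is in the tradition of domination by product measures [Liggett *et al.*, 1997]. Integrating over the observation rate is a known device in coding and estimation [Montanari, 2008].
- Lemma 4.1 is a *less noisy* comparison [Körner & Marton, 1977]. Its proof uses the criteria of Van Dijk (1997) and Makur and Polyanskiy (2018). Applying such comparisons one coordinate at a time is standard [Polyanskiy & Wu, 2017].
- Amplification by majority nodes goes back to Von Neumann (1956).

Our contribution is to show that matched weights can be obtained from inaccurate assessments and a sparse set of observations, and that the information they carry is available even from samples of constant size.

## 7 Conclusions

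For randomly observed networks with bounded local structure, we have shown that independent assessment errors have a price, measured in observations, that does not depend on the size of the network. The price is of order $\sigma$ for arbitrary decisions under log-normal errors or inverse sampling. It is of order $\sigma^2$ for the logarithmic loss at one node, also with fixed sample sizes. Neither order can be improved.

The guarantees average over cases and assessment errors, so they do not certify an individual output. They require a known digraph and a known error model, and they do not cover correlated errors or observations selected on the basis of earlier findings. Data are counted per entry, and we do not claim that a constant number of complete records suffices. Our constants are too large for the bounds to be used directly in practice. Finally, the rule of Theorem 4.2 is only shown to exist. Finding an explicit rule with the same guarantee is the most immediate open problem.

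## References

[Abbeel *et al.*, 2006] P. Abbeel, D. Koller, A.Y. Ng. Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research*, vol. 7, pp. 1743–1788.

[Andrieu & Roberts, 2009] C. Andrieu, G.O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, vol. 37, pp. 697–725.

[Axelrod *et al.*, 2022] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

[Ballester-Ripoll & Leonelli, 2024] R. Ballester-Ripoll, M. Leonelli. Global sensitivity analysis of uncertain parameters in Bayesian networks. arXiv:2406.05764.

[Bhattacharyya *et al.*, 2020] A. Bhattacharyya, S. Gayen, E. Price, N.V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. arXiv:2011.04144.

[Blackwell, 1953] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, vol. 24, pp. 265–272.

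[Bolt & Renooij, 2014] J.H. Bolt, S. Renooij. Local sensitivity of Bayesian networks to multiple simultaneous parameter shifts. *European Workshop on Probabilistic Graphical Models*.

[Bresler & Karzand, 2020] G. Bresler, M. Karzand. Learning a tree-structured Ising model in order to make predictions. *Annals of Statistics*, vol. 48, pp. 713–737.

[Chan & Darwiche, 2005] H. Chan, A. Darwiche. A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning*, vol. 38, pp. 149–174.

[Coupé & Van der Gaag, 2002] V.M.H. Coupé, L.C. van der Gaag. Properties of sensitivity analysis of Bayesian belief networks. *Annals of Mathematics and Artificial Intelligence*, vol. 36, pp. 323–356.

[Dasgupta, 1997] S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, vol. 29, pp. 165–180.

[Henrion *et al.*, 1996] M. Henrion, M. Pradhan, B. Del Favero, K. Huang, G. Provan, P. O'Rorke. Why is diagnosis using belief networks insensitive to imprecision in probabilities? *Twelfth Conference on Uncertainty in Artificial Intelligence*, pp. 307–314.

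[Huber, 2017] M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, vol. 50, pp. 173–182.

[Körner & Marton, 1977] J. Körner, K. Marton. Comparison of two noisy channels. *Topics in Information Theory*, North-Holland, pp. 411–423.

[Liggett *et al.*, 1997] T.M. Liggett, R.H. Schonmann, A.M. Stacey. Domination by product measures. *Annals of Probability*, vol. 25, pp. 71–95.

[Makur & Polyanskiy, 2018] A. Makur, Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, vol. 64, pp. 5704–5725.

[Montanari, 2008] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, vol. 19, pp. 385–403.

[Ng & Jordan, 2001] A.Y. Ng, M.I. Jordan. On discriminative vs. generative classifiers: a comparison of logistic regression and naive Bayes. *Advances in Neural Information Processing Systems 14*.

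[Polyanskiy & Wu, 2017] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. *Convexity and Concentration*, Springer, pp. 211–249.

[Sion, 1958] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, vol. 8, pp. 171–176.

[Tian & Pearl, 2002] J. Tian, J. Pearl. On the testable implications of causal models with hidden variables. *Eighteenth Conference on Uncertainty in Artificial Intelligence*, pp. 519–527.

[Van Allen *et al.*, 2008] T. Van Allen, A. Singh, R. Greiner, P. Hooper. Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference. *Artificial Intelligence*, vol. 172, pp. 483–513.

[Van Dijk, 1997] M. van Dijk. On a special class of broadcast channels with confidential messages. *IEEE Transactions on Information Theory*, vol. 43, pp. 712–714.

[Von Neumann, 1956] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, Princeton University Press, pp. 43–98.

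[Vovk *et al.*, 2005] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*, Springer.

## Appendix

This appendix completes the proofs that were sketched in Sections 3, 4 and 5.

**Proof of Lemma 3.5.** Put $\eta=\delta/\Delta$. We process the non-blind entries in turn, while maintaining a subset of $O$. The invariant is that this subset contains each $v$ independently with a known probability $u_v$, and is independent of the flags generated so far. Initially $u_v=q_v$. Each step multiplies $u_v$ by $1-\eta$ for the nodes in the current scope. Hence $u_v\ge(1-\eta)^\Delta q_v\ge(1-\delta)q_v$ throughout.

Number the nodes of the current scope $1,\dots,j$, and let $I_i$ indicate that node $i$ is present. Put $U_i=u_1\cdots u_i$ and $U_0=1$. Then

$$U_i\ge U_j\ge(1-\delta)^k\beta\ge\rho/\eta.$$

If all $j$ nodes are present, set $J=1$ with probability $\rho/U_j$. In all other cases set $J=0$. Thus $\mathrm P(J=1)=\rho$.

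Let $r_i=\mathrm P(I_i=1\mid J,I_1,\dots,I_{i-1})$. If $J=1$, then $r_i=1$. If an earlier node is absent, then $r_i=u_i$. In the remaining case,

$$r_i=\frac{U_i-\rho}{U_{i-1}-\rho}\ge u_i\Big(1-\frac{\rho}{U_i}\Big)\ge(1-\eta)u_i.$$

If node $i$ is present, keep it with probability $(1-\eta)u_i/r_i$, using a fresh coin. Given $J$ and the earlier indicators and coins, the node is then present and kept with probability exactly $(1-\eta)u_i$. The new indicators are therefore independent of each other and of $J$.

The step uses only fresh coins and the indicators of the current scope, so the invariant is preserved. After the last step, independent deletions lower each rate to exactly $(1-\delta)q_v$. □

The proof of Lemma 4.1 rests on a variance inequality.

**Lemma A.1** *In the setting of Lemma 4.1, let $\varphi$ be a bounded function of $W$, and put $u=\mathrm E[\varphi\mid D,a]$. Then*

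$$\mathrm E\,\mathrm{Var}(u\mid D)\le\sigma^2\,\mathrm E\,\mathrm{Var}(\varphi\mid D).$$

**Proof.** Given $(D,a)$, the distribution of $W$ does not depend on $\theta$. Fix $D$, let $g_a$ be the density of that distribution, and put $\eta(D)=\int(\sqrt{g_0}-\sqrt{g_1})^2$. Let $p=\mathrm P(a=1\mid D)$ and $g=(1-p)g_0+pg_1$.

For $0<p<1$, the Cauchy–Schwarz inequality gives $(\sqrt{g_0}+\sqrt{g_1})^2\le g/(p(1-p))$. A second application gives

$$\mathrm{Var}(u\mid D)=p(1-p)\Big(\int\varphi\,(g_1-g_0)\Big)^2\le p(1-p)\,\mathrm{Var}(\varphi\mid D)\int\frac{(g_1-g_0)^2}{g}\le\eta(D)\,\mathrm{Var}(\varphi\mid D).\tag{2}$$

The resulting bound is trivial for $p\in\{0,1\}$. In models (L) and (I), $W$ is obtained from $Z$ by a randomised map, which cannot increase Hellinger distance. So $\eta(D)\le\sigma^2$ by Lemma 3.3, and we are done.

In model (F), let $K$ be the number of successes among the first $s-1$ trials, and let $M$ be the number of these that are kept. Call $D$ *good* if $K+1>\gamma s/4$, and *bad* otherwise. Put $\varepsilon=e^{-\gamma s/16}$, and recall that $\gamma^2s\ge2^{10}$. We need three facts.

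*(i) If $D$ is good, then $\eta(D)\le\sigma^2/2$.* Given $K$, let $\mu_0$ and $\mu_1$ be the distributions of $M$ and $M+1$. Then $\nu=(1-\lambda)\mu_0+\lambda\mu_1$ is $\mathrm{Bin}(K+1,\lambda)$, and

$$\mu_1(j)-\mu_0(j)=\nu(j)\,\frac{j-(K+1)\lambda}{(K+1)\lambda(1-\lambda)}.$$

The distribution of $N$ is $\mu_1$ if $a=1$, and a mixture of $\mu_0$ and $\mu_1$ if $a=0$. By convexity, and since $\mu_0+\mu_1\ge\nu$,

$$\eta(D)\le\sum_j\frac{(\mu_1(j)-\mu_0(j))^2}{\nu(j)}=\frac1{(K+1)\lambda(1-\lambda)}\le\frac{512}{\gamma^2s}=\frac{\sigma^2}{2}.$$

*(ii) $\mathrm P(D\text{ is bad}\mid N)\le\varepsilon$.* Condition on $\theta$, $a$, $M$ and $N$. Then $K-M$ is binomial with $s-1-M$ trials and success probability $\theta(1-\lambda)/(1-\lambda\theta)\ge\gamma/2$. So $K+1$ stochastically dominates $\mathrm{Bin}(s,\gamma/2)$, and Chernoff's bound applies.

*(iii) If $D$ is good, then $\mathrm P(N=1\mid D)\ge\sqrt\varepsilon$.* For good $D$ we have $K\lambda\ge1$. For either value of $a$, the probability of $N=1$ is therefore at least $(1-\lambda)^s\ge e^{-2\lambda s}=\sqrt\varepsilon$.

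Now subtract a constant so that $\varphi=0$ when $N=1$. Put $T=\mathrm E[\mathrm{Var}(\varphi\mid D)\,1_{\rm good}]$. A variance is half the mean squared difference of two independent copies, so

$$\mathrm{Var}(\varphi\mid D)\ge\mathrm P(N=1\mid D)\,\mathrm E[\varphi^2\mid D].$$

With (iii) and (ii), this gives $T\ge\sqrt\varepsilon\,(1-\varepsilon)\,\mathrm E\varphi^2$. Using (ii) again,

$$\mathrm E[\mathrm{Var}(u\mid D)\,1_{\rm bad}]\le\mathrm E[\varphi^2\,1_{\rm bad}]\le\varepsilon\,\mathrm E\varphi^2\le2\sqrt\varepsilon\,T\le\frac{\sigma^2}{16}\,T.$$

The last step uses $\sqrt\varepsilon\le32/(\gamma s)\le\sigma^2/32$. By (2) and (i), the good assessments contribute at most $\sigma^2T/2$. Adding the two contributions proves the lemma. □

**Proof of Lemma 4.1.** Write $\omega=(\theta,a)$ and $B=(D,J,Ja)$. For a distribution $P$ on the finite support of $\omega$, put

$$\Phi(P)=I_P(\omega;B)-I_P(\omega;W).$$

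Both $B$ and $W$ are independent of $U$ given $\omega$. Hence

$$I(U;B)-I(U;W)=\Phi(P_\omega)-\mathrm E\,\Phi(P_{\omega\mid U}),$$

and it suffices to show that $\Phi$ is concave. By continuity, we may restrict attention to strictly positive $P$.

Let $\zeta(\omega)$ have mean zero under $P$. The second derivative of $\Phi(P(1+t\zeta))$ at $t=0$ is $F_W-F_B$, where

$$F_W=\mathrm{Var}\,\mathrm E[\zeta\mid W],\qquad F_B=\mathrm{Var}\,\mathrm E[\zeta\mid B].$$

Take $\varphi=\mathrm E[\zeta\mid W]$, $u=\mathrm E[\varphi\mid D,a]$ and $\bar u=\mathrm E[\varphi\mid D]$, and define

$$\psi=\bar u+\frac{J}{\sigma^2}(u-\bar u).$$

This is a function of $B$, and $\mathrm E[\psi\mid\omega]=\mathrm E[u\mid\omega]=\mathrm E[\varphi\mid\omega]$. By Lemma A.1,

$$\mathrm{Var}\,\psi=\mathrm{Var}\,\bar u+\sigma^{-2}\,\mathrm E\,\mathrm{Var}(u\mid D)\le\mathrm{Var}\,\varphi=F_W.$$

Consequently, $F_W=\mathrm E[\zeta\varphi]=\mathrm E[\zeta\psi]\le\sqrt{F_BF_W}$. So $F_W\le F_B$, as required. □

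**Proof of Theorem 4.2.** Draw the true network $\Theta$ from any finitely supported prior on the admissible networks, and draw $X$ from $\Theta$. Generate matched weights $W$ as in Lemma 3.3 or Section 4. For every entry, let $B_c=(D_c,J_c,J_ca_c(X))$, with independent flags of probability $\sigma^2$. Let $O'$ be an independent set with rates $(1-\delta)q$, and write $Y=(O',X_{O'})$.

Given $(\Theta,X)$, the variables that belong to different entries are independent. We may thus replace $W_c$ by $B_c$ one entry at a time. At each step we apply Lemma 4.1 with $U=V_r$, conditionally on $Y$ and on the current variables of all other entries. This gives the first inequality in

$$H(V_r\mid Y,B)\le H(V_r\mid Y,W)=H(V_r\mid Y,W,\Theta)\le H(V_r\mid Y,\Theta).$$

The equality holds because, by Lemma 3.2, the distribution of $X$ given $(W,\Theta)$ does not depend on $\Theta$. The last term is the prior mean of $L((1-\delta)q)$.

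With probability at least $1-\ell\sigma^2$, no blind entry is flagged. This event is independent of all variables other than those flags. On it, $(Y,B)$ can be generated from $(D,O,X_O)$ by Lemma 3.5. Since entropies of $V_r$ lie in $[0,\ln h]$, we obtain

$$H(V_r\mid D,O,X_O)\le H(V_r\mid Y,B)+\ell\sigma^2\ln h.$$

The left-hand side is the expected loss of the Bayes rule. That rule therefore satisfies the claimed bound on average under the prior.

It remains to remove the prior. We use Sion's theorem (1958) in the following form. Let a real function be convex and lower semicontinuous in an argument ranging over a compact convex set, and concave and upper semicontinuous in an argument ranging over a convex set. Then minimisation over the first argument commutes with taking the supremum over the second.

Choose a probability measure $\mu$ that dominates the distributions of $(D,O,X_O)$ for all admissible networks. One exists, since the assessments are discrete or have Lebesgue densities. The rules form a bounded, closed, convex subset of $L^2(\mu;\mathbb R^h)$, which is weakly compact. For $\epsilon>0$ and a given network, consider

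$$\mathrm E\big[-\ln(\hat p(V_r)+\epsilon)\big]-L\big((1-\delta)q\big)-\ell\sigma^2\ln h.$$

This function of $\hat p$ is convex and norm-continuous, and hence weakly lower semicontinuous. It is uniformly bounded, so its prior mean is linear in the prior and continuous in total variation.

By Sion's theorem, the set of rules that make it non-positive for all admissible networks is non-empty. These sets are weakly compact and decrease as $\epsilon\downarrow0$, so they have a common element. By monotone convergence, this element satisfies the theorem. □

**Proof of Proposition 5.1.** We use binary nodes whose entries are $(1\pm\varepsilon)/2$, with $\varepsilon\le1/2$. Each such node has an independent, uniformly random sign that determines which entries are the larger ones. A lower bound on the average over the signs holds for at least one network.

Changing a sign changes at most four entries. For each of them, the Kullback–Leibler divergence between the two distributions of its assessment is $O(\varepsilon^2/\sigma^2)$. In model (L), this follows from the formula for normal distributions. In the other models, each trial contributes $O(\varepsilon^2)$, and the expected number of trials is at most $4m$ or equal to $s$.

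Let $y$ be the posterior mean of the sign given the assessments. Then $\mathrm E|y|$ is the total variation distance between the two distributions of the node's assessments. By Pinsker's inequality, $\mathrm E|y|\le C\varepsilon/\sigma$ for an absolute constant $C\ge1$. For the first two parts, take $\varepsilon=\sigma/(4C)$, so that $\mathrm Ey^2\le\mathrm E|y|\le1/4$.

1. The task is to guess at least a fraction $3/4+\varepsilon/8$ of the $n$ values, with loss one for failure. Given the assessments and observations, the nodes are independent. It is therefore optimal to guess each most probable value. These guesses are correct independently, with probability
$$\tfrac34+\tfrac{\varepsilon}{4}\,\mathrm E|y|\le\tfrac34+\tfrac{\varepsilon}{16}.$$
For $\delta\le\varepsilon/4$, the true network at rate $(1-\delta)/2$ is correct with probability at least
$$\tfrac34-\tfrac{\delta}{4}+\tfrac{\varepsilon}{4}\ge\tfrac34+\tfrac{3\varepsilon}{16}.$$
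Hoeffding's inequality bounds both exceptional probabilities by $e^{-n\varepsilon^2/128}$.

2. The entropy of a binary variable with probabilities $(1\pm u)/2$ lies between $\ln2-u^2$ and $\ln2-u^2/2$. Every rule therefore has average loss at least $\frac12(\ln2-\varepsilon^2/4)$. The true network has loss at most $\frac{1+\delta}2(\ln2-\varepsilon^2/2)$. This is strictly smaller for $\delta\le\varepsilon^2/4$.

3. Let the root be uniform. Let each successor equal the root with probability $(1\pm\varepsilon)/2$, according to its sign, and take $\varepsilon=n^{-2/5}$. Since $n\varepsilon^2\to\infty$, a majority vote corrected for the signs identifies the root. Given the root and the assessments, the successors are independent. Their joint information about the root, given the assessments, is thus at most $n\varepsilon^2\,\mathrm Ey^2\le Cn\varepsilon^3/\sigma$. This tends to zero, and Pinsker's inequality completes the proof. □

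**Proof of Proposition 5.2.** A *unit* consists of a root $U$ with $\Pr(U=1)=1/4$, and two successors $Z$ and $Y$. The node $Z$ is uniform for both values of $U$. The node $Y$ equals one with probability $4/5$ if $U=1$, and with probability $2/5$ otherwise. So $Y$ is marginally uniform.

The $Y$-nodes of $3^d$ units feed into a complete ternary tree of depth $d$, with arcs directed towards $V_r$. Each node above the units equals the majority of its three predecessors with probability $19/20$. All these nodes are marginally uniform. In particular, the true posterior for $V_r=1$ has mean $1/2$.

Let $0<\alpha\le1$ and $\kappa=s/(s+2\alpha)$. The estimate of a probability $\theta$ has mean $\frac12+\kappa(\theta-\frac12)$.

We first consider a unit in which $Z$ is observed and $U$ is not. Let $p$ be the estimated prior of $U=1$. Let $e_1,e_0$ be the estimated probabilities of the observed value of $Z$ given $U=1$ and $U=0$. The variables $e_1,e_0$ are independent and identically distributed, and are independent of $p$. The estimated posterior is $p'=pe_1/(pe_1+(1-p)e_0)$. Averaging $p'-p$ over the exchange of $e_1$ and $e_0$ gives

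$$\frac{p(1-p)(1-2p)(e_1-e_0)^2}{2\,\big(pe_1+(1-p)e_0\big)\big(pe_0+(1-p)e_1\big)}.$$

This quantity is always at least $-1$, and it is non-negative for $p\le1/2$. For $1/8\le p\le3/8$, it is at least $(e_1-e_0)^2/40$. For large $s$, the latter event has probability at least $1/2$, and $\mathrm E(e_1-e_0)^2\ge1/(4s)$. Moreover, $\mathrm P(p>1/2)\le e^{-s/8}$. Hence $\mathrm E(p'-p)\ge1/(400s)$ for large $s$.

Since $\mathrm Ep\ge1/4$, the estimated probability of $U=1$ given the available observations of $U$ and $Z$ has mean at least $\frac14+q(1-q)/(400s)$.

Define the *message* of a tree node as the estimated probability that it equals one, given the observations of the node itself and of the subtrees and units feeding into it. Let $\frac12+x_j$ be the mean message at height $j$. An observed node sends its actual value, which has mean $1/2$. For the $Y$-nodes we thus find

$$x_0\ge(1-q)\,\kappa\cdot\frac25\cdot\frac{q(1-q)}{400s}\ge\frac{c'}{s}$$

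for an absolute constant $c'>0$.

The message of an unobserved majority node is multilinear in its estimated table and its three incoming messages, and these four are independent. Therefore

$$x_{j+1}=(1-q)\cdot\tfrac9{10}\,\kappa\,\big(\tfrac32x_j-2x_j^3\big),$$

with the factor $1-q$ omitted at $V_r$. For $s\ge160$, the coefficient in front of the parentheses is at least $4/5$. The right-hand side is increasing in $x_j$ on $[0,1/2]$, and is at least $1.1\,x_j$ on $[0,1/4]$. So $x_d\ge\min(1.1^dx_0,\,1/4)$.

Take $d=\lceil\log_{1.1}(s/(4c'))\rceil$. The network then has at most $4\cdot3^d=O(s^{12})$ nodes. The estimated posterior has mean at least $3/4$, whereas the true posterior has mean $1/2$. By Jensen's inequality, the mean squared error is at least $1/16$.

All bounds are uniform in $\alpha$. The estimated posterior is a bounded rational function of $\alpha$, so the case $\alpha=0$ follows by dominated convergence. □
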